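# A short proof of the regret lower bound for communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boone and Maillard proved that the regret of a consistent learner on a communicating Markov decision process $M$ is asymptotically at least $K(M)\log T$. Here $K(M)$ is the least cost of an invariant measure that is informative against every confusing model. We give a short proof of this theorem in its full generality. The navigation constraints come from projecting the expected visit counts and discarding the zero-cost generators of the cone of invariant measures. The information constraints come from applying Markov's inequality twice to the pseudo-regret of the confusing model. The proof uses no minors, no inevitable sets, no auxiliary decision process and no exponential deviation inequality.

## 1. Introduction

The subject of this paper is the instance dependent regret lower bound for finite communicating Markov decision processes (MDPs) in average reward. Our aim is to derive it from textbook facts in a few steps.

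**The regret lower bound.** Since Lai and Robbins (1985), it is known that a learner that does well on a whole class of environments must pay a logarithmic price to tell them apart. For communicating MDPs, Boone and Maillard (2025), hereafter [BM], showed that every consistent learner satisfies
$$\mathrm{Reg}(T;M)\ \ge\ K(M)\log T+o(\log T).$$
The constant $K(M)$ is the value of a program over measures on state-action pairs. Its **information constraints** ask that every confusing model be rejected. Its **navigation constraints** ask that the measure be invariant. Boone (2025) then gave a matching algorithm under mild conditions on the class.

**Contribution.** We prove the lower bound of [BM] with the same constant and under the same hypotheses (Theorem 2), without invoking any of their results. Theirs is the only earlier proof of the general statement that we know of, and we simplify both of its halves.

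1. *Navigation.* [BM, §4.3–4.5, App. A.1] contract the MDP into a minor, prove a quasi-flow identity by induction, and control empirical transitions with a self-normalized inequality. They obtain a first lower bound on the minor and lift it back with Farkas' lemma. We work in the original MDP, with one orthogonal projection and one conic decomposition (Proposition 3).
2. *Exploration.* [BM, §4.1, App. B] show that a certain set of pairs is inevitable, solve an auxiliary MDP to bound its rate of visits, and apply the Azuma–Hoeffding inequality. We compare the Bellman gaps of the two models directly (Proposition 5).

**Previous work on regret lower bounds.** The ergodic case is treated by Agrawal, Teneketzis and Anantharam (1989), Burnetas and Katehakis (1997), Graves and Lai (1997), and Ok, Proutiere and Tranos (2018). Navigation constraints appear in the regret bounds of Tranos and Proutiere (2021) for deterministic MDPs, and of Tirinzoni, Pirotta and Lazaric (2021) for finite horizons. The former split trajectories into cycles and the latter split allocations into deterministic policies. Our conic decomposition is the analogue for the present setting. From [BM] we keep the definitions and the final extraction of a limit point. We also keep their insight that the regret controls the time spent outside the optimal pairs, which here is a by-product of Proposition 3.

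**Related work on the tools.** The change of measure by data processing follows Garivier, Ménard and Stoltz (2019). Al Marjani, Garivier and Proutiere (2021) use the fact that expected visit counts are balanced up to a bounded error. Mannor and Tsitsiklis (2005) show that empirical frequencies concentrate near the polytope of invariant probability measures. Both steps of Proposition 3 are elementary cases of error bounds for linear systems in the style of Hoffman (1952). Tests defined through the regret are familiar from minimax lower bounds, see Foster, Kakade, Qian and Rakhlin (2021). Approximation by fully supported invariant measures also appears in Boone (2025).

**Outline of the paper.** Section 2 fixes the setting and lists the standard facts that we use. Section 3 defines the objects in the bound and explains the two ideas. Section 4 states and proves the theorem.

## 2. Preliminaries: Setting and standard facts

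**General notations.** For vectors indexed by a finite set, $\langle v,w\rangle:=\sum_x v(x)w(x)$ and $\mathrm{sp}(v):=\max v-\min v$. Inequalities between vectors are coordinate-wise. We set $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

We use the Minkowski–Weyl theorem (Schrijver, 1986, Ch. 7): a cone defined by finitely many homogeneous linear inequalities is the set of non-negative combinations of finitely many of its elements. We also use basic properties of finite Markov chains.

### 2.1 Models, gains and gaps

Fix a finite state space $\mathcal S$ and finite non-empty action sets $\mathcal A(s)$. Let $\mathcal X:=\{(s,a):s\in\mathcal S,\ a\in\mathcal A(s)\}$ be the set of **pairs**. A **model** $M$ assigns to each pair $x$ a law $p(x)$ on $\mathcal S$ and a reward law $\rho(x)$ on $\mathbb R$ with finite mean $r(x)$. When the pair $X_t=(S_t,A_t)$ is played, $(R_t,S_{t+1})$ is drawn from $\rho(X_t)\otimes p(X_t)$, independently of the past.

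A **policy** $\pi$ is a stationary, possibly randomized, choice of actions. Its **gain** $g_\pi(s;M)$ is its long-run average expected reward from $s$. The set $\Pi^*(M)$ consists of the policies whose gain is maximal from every state. A pair $(s,a)$ is **recurrent** under $\pi$ if $s$ is a recurrent state of the chain induced by $\pi$ and $\pi(a|s)>0$.

As in [BM], $\mathcal M$ is an arbitrary class of **communicating** models on $\mathcal X$. This means that in each of them the uniformly random policy induces an irreducible chain.

Given $M\in\mathcal M$ and $f\in\mathbb R^{\mathcal S}$, define $\nabla f\in\mathbb R^{\mathcal X}$ by
$$\nabla f(s,a):=f(s)-p(s,a)f,\qquad\text{where } p(x)f:=\sum_{s'}p(s'|x)f(s').$$
The optimal gain $g$ of a communicating model does not depend on the state, and the optimal bias $b\in\mathbb R^{\mathcal S}$ solves the Bellman equation (Puterman, 1994, Ch. 8–10). In other words, the **gaps**
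$$\Delta:=g-r+\nabla b\qquad\text{satisfy}\qquad \min_{a\in\mathcal A(s)}\Delta(s,a)=0\quad\text{for all } s\in\mathcal S. \tag{1}$$
We use nothing about $b$ other than (1). Objects attached to a second model $M^\dagger$ carry a dagger, and $\nabla$ always refers to $M$.

### 2.2 Learners, regret and information

A **learner** draws each action from a law that depends on the observed history. Given a learner and an initial state, $\mathbb P$ and $\mathbb E$ denote probability and expectation in $M$. The visit counts and their expectations are
$$N_T(x):=\sum_{t=1}^T\mathbf 1\{X_t=x\},\qquad n_T(x):=\mathbb E[N_T(x)].$$
The **regret** is $\mathrm{Reg}(T;M):=Tg-\mathbb E\sum_{t=1}^TR_t=\langle n_T,g-r\rangle$.

**Definition 1 (Consistency).** A learner is **consistent** on $\mathcal M$ when $\mathrm{Reg}(T;M)=o(T^\eta)$ for each $M\in\mathcal M$, each initial state and each $\eta>0$.

The following standard computation is our only estimate along trajectories.

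**Lemma 1 (Telescoping).** *For every learner, initial state, $T\ge1$ and $f\in\mathbb R^{\mathcal S}$,*
$$|\langle n_T,\nabla f\rangle|\le \mathrm{sp}(f)\qquad\text{and}\qquad \mathbb E\,|\langle N_T,\nabla f\rangle|\le(1+\sqrt T)\,\mathrm{sp}(f). \tag{2}$$
*In particular,*
$$|\mathrm{Reg}(T;M)-\langle n_T,\Delta\rangle|\le \mathrm{sp}(b). \tag{3}$$

*Proof.* We have
$$\langle N_T,\nabla f\rangle=f(S_1)-f(S_{T+1})+\sum_{t=1}^T\big(f(S_{t+1})-p(X_t)f\big).$$
The terms of the sum are martingale differences bounded by $\mathrm{sp}(f)$. The sum therefore has mean zero and second moment at most $T\,\mathrm{sp}(f)^2$, which gives (2). Taking $f=b$ gives (3). ∎

For two models, let
$$\mathrm{KL}_x(M\|M^\dagger):=\mathrm{KL}(p(x)\|p^\dagger(x))+\mathrm{KL}(\rho(x)\|\rho^\dagger(x))\in[0,\infty].$$
The usual **change of measure** inequality (Garivier et al., 2019; Ok et al., 2018, for MDPs) states that every event $E$ determined by the first $T$ steps satisfies
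$$\sum_{x}n_T(x)\,\mathrm{KL}_x(M\|M^\dagger)\ \ge\ \mathbb P(E)\log\frac1{\mathbb P^\dagger(E)}-\log2. \tag{4}$$
Indeed, by the chain rule, the left side is the divergence between the laws of the first $T$ steps in the two models. By data processing, it is at least the divergence between the Bernoulli laws of means $\mathbb P(E)$ and $\mathbb P^\dagger(E)$. This is at least the right side, since a binary entropy is at most $\log 2$.

## 3. Main ideas and concepts behind the proof

### 3.1 Exploration: Good play in one model is bad play in the other

The relevant alternatives to $M$ are the models that agree with it wherever its optimal policies settle.

**Definition 2 (Optimal pairs and confusing models, [BM]).** The set $\mathcal X_{\rm opt}$ of **optimal pairs** of $M$ consists of the pairs that are recurrent in $M$ under some $\pi\in\Pi^*(M)$. A model $M^\dagger\in\mathcal M$ is **confusing**, written $M^\dagger\in\mathrm{Cnf}(M)$, if:

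- (a) $p(x)\ll p^\dagger(x)$ and $\rho(x)\ll\rho^\dagger(x)$ for all $x\in\mathcal X$;
- (b) $p(x)=p^\dagger(x)$ and $\rho(x)=\rho^\dagger(x)$ for all $x\in\mathcal X_{\rm opt}$;
- (c) $\Pi^*(M)\cap\Pi^*(M^\dagger)=\emptyset$.

To apply (4), we need an event that separates $M$ from $M^\dagger$. We shall see that $g^\dagger>g$. In $M$, a consistent learner stays almost entirely on $\mathcal X_{\rm opt}$, where the two models agree, and earns about $g$ per step. Judged by the standards of $M^\dagger$, such a trajectory loses about $g^\dagger-g$ per step. So the pseudo-regret $\langle N_T,\Delta^\dagger\rangle$ is linear in $M$, while consistency makes it small in $M^\dagger$. There is no need to find out which pairs make the difference.

### 3.2 Navigation: Removing what costs nothing

**Definition 3 (Invariant measures).** The cone $\mathrm{Inv}(M)$ of **invariant measures** consists of the $\mu\in\mathbb R_+^{\mathcal X}$ such that
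$$\sum_{a\in\mathcal A(s)}\mu(s,a)=\sum_{x\in\mathcal X}\mu(x)\,p(s|x)\qquad\text{for all } s\in\mathcal S.$$
The **cost** of $\mu$ is $\langle\mu,\Delta\rangle\ge0$.

The equation at $s$ reads $\langle\mu,\nabla\mathbf 1_s\rangle=0$. Hence
$$\mathrm{Inv}(M)=\mathbb R_+^{\mathcal X}\cap V^\perp,\qquad\text{where } V:=\{\nabla f:f\in\mathbb R^{\mathcal S}\}. \tag{5}$$
The uniform policy induces an irreducible chain, so it has a positive stationary law $d$. Then $(s,a)\mapsto d(s)/|\mathcal A(s)|$ is a positive invariant measure. Rescaling it, we fix once and for all
$$u\in\mathrm{Inv}(M)\quad\text{with}\quad u\ge1.$$

By (2), the vector $n_T$ is within bounded distance of $V^\perp$, so a bounded correction makes it exactly invariant. The corrected vector has mass of order $T$, and we want a limit at scale $\log T$. We therefore expand it over generators of $\mathrm{Inv}(M)$ and delete those of cost zero. This affects only optimal pairs, which carry no information on confusing models. The mass of what remains is controlled by its cost, that is, by the regret.

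## 4. The regret lower bound and its proof

We now state the main theorem of [BM].

**Theorem 2 (Regret lower bound).** *Let $M\in\mathcal M$. For every learner that is consistent on $\mathcal M$ and every initial state,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T;M)}{\log T}\ \ge\ K(M),$$
*where $K(M)\in[0,\infty]$ is given by*
$$K(M):=\inf\Big\{\langle\mu,\Delta\rangle\ :\ \mu\in\mathrm{Inv}(M),\ \ \inf_{M^\dagger\in\mathrm{Cnf}(M)}\sum_x\mu(x)\,\mathrm{KL}_x(M\|M^\dagger)\ge1\Big\}. \tag{LB}$$

**Outline of the section.** Section 4.1 treats navigation, which holds for every learner. Section 4.2 uses it to obtain the information constraints. Section 4.3 combines the two.

### 4.1 Navigation: From visit counts to a small invariant measure

**Proposition 3 (Navigation constraint).** *There is a constant $C>0$, depending only on $M$, with the following property. For every learner, initial state and $T\ge1$, some $\mu_T\in\mathrm{Inv}(M)$ satisfies:*

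- *(i) $\mu_T(x)\ge n_T(x)$ for all $x\notin\mathcal X_{\rm opt}$;*
- *(ii) $\langle\mu_T,\Delta\rangle\le\mathrm{Reg}(T;M)+C$;*
- *(iii) $\|\mu_T\|_1\le C\,\langle\mu_T,\Delta\rangle$.*

We first locate the measures that will be deleted.

**Lemma 4.** *An invariant measure of cost zero vanishes outside $\mathcal X_{\rm opt}$.*

*Proof.* Let $\mu$ be such a measure and let $m(s):=\sum_a\mu(s,a)$. Where $m(s)>0$, set $\pi(a|s):=\mu(s,a)/m(s)$. Elsewhere, let $\pi$ play an action of gap zero, which exists by (1).

Since $\Delta\ge0$ and $\langle\mu,\Delta\rangle=0$, the policy $\pi$ plays only pairs of gap zero. By (3), its regret is bounded from every initial state, so $\pi\in\Pi^*(M)$. The invariance of $\mu$ says that $m$ is a stationary measure of the chain induced by $\pi$, so $m$ charges only recurrent states. Every pair with $\mu(s,a)>0$ is thus recurrent under $\pi$, hence optimal. ∎

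*Proof of Proposition 3.* **Projection.** Fix $f_1,\dots,f_k$ such that $\nabla f_1,\dots,\nabla f_k$ is an orthonormal basis of $V$, and let $c:=\sum_i\mathrm{sp}(f_i)$. The orthogonal projection of $n_T$ onto $V$ is $w:=\sum_i\langle n_T,\nabla f_i\rangle\nabla f_i$. By (2), $\|w\|_\infty\le\|w\|_2\le c$. Put
$$\nu:=n_T-w+cu.$$
Then $\nu\in V^\perp$, and $n_T\le\nu\le n_T+2cu$ because $u\ge1$. So $\nu\in\mathrm{Inv}(M)$ by (5), and (3) gives
$$\langle\nu,\Delta\rangle\le\mathrm{Reg}(T;M)+\mathrm{sp}(b)+2c\langle u,\Delta\rangle.$$

**Deletion.** By the Minkowski–Weyl theorem, fix generators $v_1,\dots,v_\ell$ of $\mathrm{Inv}(M)$, and let $J:=\{j:\langle v_j,\Delta\rangle>0\}$. Write $\nu=\sum_j\alpha_jv_j$ with $\alpha_j\ge0$, and put
$$\mu_T:=\sum_{j\in J}\alpha_jv_j\in\mathrm{Inv}(M).$$
By Lemma 4, $\mu_T$ agrees with $\nu$ outside $\mathcal X_{\rm opt}$, which gives (i). It has the same cost as $\nu$, which gives (ii) once $C\ge\mathrm{sp}(b)+2c\langle u,\Delta\rangle$. Finally, (iii) follows by summing over $j\in J$ once $C\ge\|v_j\|_1/\langle v_j,\Delta\rangle$ for each of these finitely many $j$. ∎

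### 4.2 Exploration: Testing with the pseudo-regret of the confusing model

**Proposition 5 (Information constraint).** *Let $M^\dagger\in\mathrm{Cnf}(M)$. For every consistent learner and every initial state,*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_xn_T(x)\,\mathrm{KL}_x(M\|M^\dagger)\ \ge\ 1.$$

Conditions (a) and (c) of Definition 2 enter only through the next observation. Related remarks are made in [BM, §6–7].

**Lemma 6.** *If $M^\dagger\in\mathrm{Cnf}(M)$, then $g^\dagger>g$.*

*Proof.* Pick $\pi\in\Pi^*(M)$ and let $\mathcal R$ be its set of recurrent states in $M$. Every pair that $\pi$ plays from $\mathcal R$ is optimal. By (b), $\mathcal R$ is therefore closed under $\pi$ in $M^\dagger$ too, and $g_\pi(s;M^\dagger)=g$ for $s\in\mathcal R$.

Under $\pi$, the set $\mathcal R$ is accessible from every state in $M$, hence also in $M^\dagger$ by (a). A finite chain almost surely enters a set that is accessible from everywhere, so $g_\pi(s;M^\dagger)=g$ for all $s$. Thus $g^\dagger\ge g$. Equality would give $\pi\in\Pi^*(M^\dagger)$, contradicting (c). ∎

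*Proof of Proposition 5.* Let $\delta:=g^\dagger-g>0$, fix $\eta\in(0,1)$, and consider the event
$$E_T:=\big\{\langle N_T,\Delta^\dagger\rangle\ge\delta T/2\big\}.$$

**In $M^\dagger$, the event is rare.** Since $\Delta^\dagger\ge0$, Markov's inequality applies. Together with (3) and consistency, both in $M^\dagger$, it gives for all large $T$
$$\mathbb P^\dagger(E_T)\le\frac{2\big(\mathrm{Reg}(T;M^\dagger)+\mathrm{sp}(b^\dagger)\big)}{\delta T}\le T^{\eta-1}.$$

**In $M$, the event is typical.** Let $f:=b^\dagger-b$. The two models agree on $\mathcal X_{\rm opt}$, so on that set (1) gives
$$\Delta^\dagger=g^\dagger-r+\nabla b^\dagger=\delta+\Delta+\nabla f\ \ge\ \delta+\nabla f.$$
On the finitely many other pairs, $\Delta^\dagger\ge\delta+\nabla f-B$ for some constant $B\ge0$. Summing along the trajectory,
$$\langle N_T,\Delta^\dagger\rangle\ge\delta T-Y_T,\qquad\text{where } Y_T:=|\langle N_T,\nabla f\rangle|+B\sum_{x\notin\mathcal X_{\rm opt}}N_T(x).$$
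By (2), Proposition 3 (i)–(iii) and consistency in $M$,
$$\mathbb E[Y_T]\le(1+\sqrt T)\,\mathrm{sp}(f)+BC\big(\mathrm{Reg}(T;M)+C\big)=o(T).$$
Markov's inequality gives $1-\mathbb P(E_T)\le\mathbb P(Y_T>\delta T/2)\to0$.

Inserting both estimates into (4),
$$\sum_xn_T(x)\,\mathrm{KL}_x(M\|M^\dagger)\ge(1-o(1))(1-\eta)\log T-\log2.$$
Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. ∎

### 4.3 Passing to the limit

*Proof of Theorem 2.* Let $L:=\liminf_T\mathrm{Reg}(T;M)/\log T$. We have $L\ge0$ by (3), and we may assume $L<\infty$. Choose $T_k\to\infty$ along which the ratio tends to $L$.

By Proposition 3 (ii) and (iii), the vectors $\mu_{T_k}/\log T_k$ are bounded. They lie in the closed cone $\mathrm{Inv}(M)$, so after passing to a subsequence they converge to some $\mu\in\mathrm{Inv}(M)$. By (ii), $\langle\mu,\Delta\rangle\le L$.

Fix $\varepsilon>0$ and let $\mu^\varepsilon:=\mu+\varepsilon u\in\mathrm{Inv}(M)$. By (i) and $u\ge1$, for all large $k$,
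$$\mu^\varepsilon(x)\ge\frac{n_{T_k}(x)}{\log T_k}\qquad\text{for all }x\notin\mathcal X_{\rm opt}.$$
Now take any $M^\dagger\in\mathrm{Cnf}(M)$. Since $\mathrm{KL}_x(M\|M^\dagger)=0$ for $x\in\mathcal X_{\rm opt}$, Proposition 5 yields
$$\sum_x\mu^\varepsilon(x)\,\mathrm{KL}_x(M\|M^\dagger)\ \ge\ \liminf_{k\to\infty}\frac1{\log T_k}\sum_xn_{T_k}(x)\,\mathrm{KL}_x(M\|M^\dagger)\ \ge\ 1.$$
So $\mu^\varepsilon$ is feasible in (LB), and $K(M)\le L+\varepsilon\langle u,\Delta\rangle$. Let $\varepsilon\to0$. ∎

**Remark.** The measure $\mu^\varepsilon$ is chosen before $M^\dagger$, so Proposition 5 need not hold uniformly over the confusing set. The term $\varepsilon u$ makes the argument valid when some divergences are infinite. The case $K(M)=\infty$ is covered too, because $L<\infty$ produces a feasible measure.

## 5. Conclusion

The lower bound for communicating MDPs follows from the Bellman equation, a change of measure, a second moment estimate and the finite generation of a polyhedral cone. The proof requires no structure on the class $\mathcal M$ and no uniqueness of the optimal policy. The rewards need only have finite means.

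**The contracted bound.** [BM, §4.4] also state the bound over the invariant measures of a minor, in which groups of states are merged. Summing the balance equations over each group shows that every element of $\mathrm{Inv}(M)$ is invariant for the minor. The contracted program thus has value at most $K(M)$, and that form of the bound follows from Theorem 2.

**Scope.** [BM] prove further results of independent interest: information constraints for alternatives that are not confusing, co-exploration of the optimal pairs, and the computational hardness of (LB). Theorem 2 does not need them, and we have not reproved them.
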